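\documentclass[11pt]{article}
\usepackage[numbers]{natbib}
\usepackage{fullpage,times,amsmath,amsthm,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Step}{\texttt{Step}}
\newcommand{\Mom}{\texttt{Momentum}}

\title{The Price of a Non-Convex Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularized loss minimization admits one linear rate when all $n$ losses are convex, and a slower one when only their average is. We ask what each non-convex loss costs. We show that $k$ such losses multiply the optimal term $\sqrt{nL/\lambda}$ by $k^{1/4}$. More generally, we determine the gradient complexity, up to a factor $n^{o(1)}$ and logarithms of the accuracy, when every loss has its own smoothness and its own amount of non-convexity. Only the total non-convexity matters, and not which losses carry it. When all losses may be non-convex, our method replaces the mean of the smoothness constants in the best known rate by their power mean of order $2/5$, and this order is optimal.
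\end{abstract}

\section{Introduction}

Consider the problem
\[
\min_{w\in\reals^d} P(w) := \frac1n\sum_{i=1}^n \phi_i(w)+\frac\lambda2\|w\|^2 ,
\]
where $n\ge2$, the losses are smooth, and their average is convex. Shalev-Shwartz~\cite{sdca} proved two rates for dual-free SDCA on this problem. The first requires every loss to be convex, and the second requires this of none. For $L$-smooth losses, acceleration turns them into $\tilde O(n+\sqrt{nL/\lambda})$ and $\tilde O(n+n^{3/4}\sqrt{L/\lambda})$ gradient evaluations~\cite{sdca2}. A single non-convex loss moves a problem from the first guarantee to the second. What does such a loss really cost?

One might expect a few non-convex losses to add only the cost of handling those few. In fact they slow down the work on all the others. Even if $k\le n/2$ losses are known concave quadratics and the rest are convex, the term $\sqrt{nL/\lambda}$ must grow by a factor of order $k^{1/4}$.

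We answer the question in a general form. Assume that $\phi_i$ is $L_i$-smooth and that $\phi_i+\frac{\ell_i}{2}\|\cdot\|^2$ is convex, where $0\le\ell_i\le L_i$ and $L_1\ge\dots\ge L_n>0$. Define
\[
S=\sum_{i=1}^n\ell_i ,\qquad
k_j=\max\Big\{1,\ \min\Big\{j,\frac{S}{L_j}\Big\}\Big\},\qquad
\Gamma=\max_{j\le n}\ j\,k_j^{1/4}\sqrt{\frac{L_j}{\lambda n}} .
\]
For every choice of these constants, we prove that $n^{o(1)}(n+\Gamma)\log(1/\epsilon)$ gradient evaluations suffice and that, for small $\epsilon$, every randomized algorithm needs $\Omega(n+\Gamma\log(1/\epsilon))$. Here are three special cases.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l}
Losses & $\Gamma$\\ \hline
all $L_i=L$, with $k\ge1$ losses non-convex ($S=kL$) & $k^{1/4}\sqrt{nL/\lambda}$\\
all convex ($S=0$) & $\max_j\, j\sqrt{L_j/(\lambda n)}$\\
all possibly non-convex ($\ell_i=L_i$) & $\max_j\, j^{5/4}\sqrt{L_j/(\lambda n)}$
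\end{tabular}
\end{center}
Up to logarithms, the last entry is $n^{3/4}\sqrt{\tilde L/\lambda}$ with $\tilde L=(\frac1n\sum_iL_i^{2/5})^{5/2}$. The best earlier bound we know of~\cite{sdca2} has the arithmetic mean in place of $\tilde L$. The two expressions differ by a factor of order $n^{3/4}$ when, for example, $L_i=L_1/i^3$. We do not know whether our factor $n^{o(1)}$ can be made polylogarithmic.

\paragraph{Related work:}
Non-uniform sampling for dual-free SDCA appears in~\cite{csiba,sdca2}. For convex losses of linear predictors, a dependence on $\sum_i\sqrt{L_i}$ was obtained in~\cite{nuacdm}. Allen-Zhu and Yuan~\cite{ay} treated a common smoothness $L$ and a common non-convexity $\ell$. Together with Catalyst~\cite{catalyst}, their result gives $\tilde O(n+\Gamma)$ in that case. Lemma~\ref{lem:var}(a) is their variance argument with one constant per loss, so for equal $L_i$ our upper bound is a modest extension of theirs. Our main contributions are the method for unequal $L_i$ and the lower bound for all $(L_i,\ell_i)$. The lower bound of~\cite{ws} concerns convex losses, and the $n^{3/4}$ bound of~\cite{zg} concerns losses that are smooth on average.

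Our method evaluates different terms at different frequencies, as in gradient sliding~\cite{lo,sliding}. It treats a whole inner loop as one long step, as in Katyusha X~\cite{kx}, with a relative error in the spirit of~\cite{ms}. Its gradient estimate is that of SVRG~\cite{svrg} with random refreshes~\cite{loopless}. Our hard instance spreads Nesterov's chain~\cite{nesterov} over a tree, and we pass to arbitrary algorithms by a multi-matrix version of the rotation argument in~\cite{chewi}.

\section{Nested Pseudo-Dual Updates}

Write $F=\sum_i\phi_i$ and $R=\lambda n(n+\Gamma)^2$. By the definition of $\Gamma$,
\begin{equation}\label{eq:R}
L_j\sqrt{k_j}\le R/j^2\quad\text{for all } j,\qquad\text{and hence $F$ is $2R$-smooth.}
\end{equation}
An \emph{objective} is a function $G=F+Q$, where $Q$ is an explicit quadratic with Hessian $\nu(G)I$ and $\nu(G)>0$. For example, $nP$ is an objective with $\nu(nP)=\lambda n$.

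As in dual-free SDCA, each loss has a pseudo-dual vector $\alpha_i$ that tracks $-\nabla\phi_i$. These vectors are shared by all the procedures below. The parameters are probabilities $p_1,\dots,p_n$ and a number of levels $J\le\log_2n$. Set
\[
B=n^{1/J}\ge2,\qquad \rho_g=8R/B^{2g},\qquad K=\lceil 2B\ln(100n^2)\rceil,\qquad \delta=(1-1/B)^K ,
\]
and split the losses into groups $I_1=\{i: i\le B\}$ and $I_g=\{i: B^{g-1}<i\le B^g\}$ for $2\le g\le J$.

\begin{center}
\fbox{\begin{minipage}{0.9\linewidth}
\begin{tabbing}
\quad\=\quad\=\kill
\textbf{Main loop:} Start from $y=z=0$, repeat $(y,z)\leftarrow\Mom_J(nP,y,z)$, and output $y$\\[6pt]
$\Mom_g(G,y,z)$:\\
\>Let $\theta=\sqrt{\nu(G)/\rho_g}$ and $x=(y+\theta z)/(1+\theta)$\\
\>Let $(y^+,x^+)=\Step_g(G,x)$\\
\>Return $y^+$ and $z^+=y+(x^+-y)/\theta$\\[6pt]
$\Step_0(G,x)$, where $G=F+Q$:\\
\>Form a set $A$ by including each $i$ independently with probability $p_i$\\
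\>Let $v=\nabla Q(x)-\sum_{i}\alpha_i+\sum_{i\in A}(\nabla\phi_i(x)+\alpha_i)/p_i$\\
\>Return $y^+=x^+=x-v/\rho_0$\\[6pt]
$\Step_g(G,x)$, for $g\ge1$:\\
\>Let $\hat G=G+\frac{\rho_g-\nu(G)}{2}\|\cdot-x\|^2$ and $y_0=z_0=x$\\
\>Set $\alpha_i=-\nabla\phi_i(x)$ for all $i\in I_g$\\
\>\textbf{For} $t=0,\dots,K-1$\\
\>\>$(y_{t+1},z_{t+1})=\Mom_{g-1}(\hat G,y_t,z_t)$\\
\>\>With probability $1/B$, set $\alpha_i=-\nabla\phi_i(y_t)$ for all $i\in I_g$\\
\>Return $y^+=y_K$ and $x^+=(z_K-\delta x)/(1-\delta)$
\end{tabbing}
\end{minipage}}
\end{center}

Small groups with large $L_i$ are refreshed often, and large groups with small $L_i$ rarely. The sum over a group need not be convex, so no level minimizes such a sum. Every level works with all of $F$, and $v$ is an unbiased estimate of $\nabla G(x)$ whatever the $\alpha_i$ are. Consequently, the noise of the rarely refreshed groups passes through all the inner momentum loops. Controlling this noise is the main task of the analysis.

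\section{Analysis}

Let $w^*$ minimize $P$. We call a random point $\hat w$ \emph{$\epsilon$-accurate} if $\E[P(\hat w)-P(w^*)]\le\epsilon\,(P(0)-P(w^*))$. Our first theorem bounds the cost of the method. Its parameters use the $L_i$ and $S$, so it need not know which losses are non-convex.

\begin{theorem}\label{thm:upper}
There is a choice of $J$ and $p_1,\dots,p_n$ such that, for every $\epsilon\le1/2$, the method finds an $\epsilon$-accurate point with an expected number of gradient evaluations at most
\[
C_n\,(n+\Gamma)\log(1/\epsilon),\qquad C_n=\exp\big(O(\sqrt{\log n\,\log\log n})\big).
\]
If all the $L_i$ are equal, one can take $C_n=O(\log n)$.
\end{theorem}

Our second theorem applies to any randomized algorithm that adaptively queries pairs $(i,w)$ and receives $\phi_i(w)$ and $\nabla\phi_i(w)$. There is no restriction on its queries or its output. The dimension of the hard instance may be exponential in $T$.

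\begin{theorem}\label{thm:lower}
Fix $\lambda$, the constants $(L_i,\ell_i)$, and $T\ge n$. There is a distribution over quadratic losses with these constants and a convex average, such that the output of any algorithm making at most $T$ queries satisfies, with probability at least $3/4$,
\[
\|\hat w-w^*\|^2\ \ge\ \tfrac18\,e^{-56T/\Gamma}\,\|w^*\|^2>0 .
\]
Moreover, for $\epsilon\le(7(n+\Gamma))^{-4}$, finding an $\epsilon$-accurate point requires $\Omega(n+\Gamma\log(1/\epsilon))$ expected queries in the worst case.
\end{theorem}

\subsection{Non-convexity as a shared budget}

Let $D(w,u)=F(w)-F(u)-\nabla F(u)^\top(w-u)\ge0$. If every loss is convex, then wherever $F$ is flat all the losses are flat, and sampling them creates no noise. A concave loss can cancel the curvature of any other loss, so the convex losses can be noisy where $F$ is flat. The next lemma limits this effect in terms of $S$.

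\begin{lemma}\label{lem:var}
Fix $w,u$ and let $d_i=\|\nabla\phi_i(w)-\nabla\phi_i(u)\|^2$.
\begin{enumerate}
\item[(a)] $\sum_i d_i/L_i\le 8D(w,u)+6S\|w-u\|^2$.
\item[(b)] If $|I|\le j$ and $L_i\le L_j$ for all $i\in I$, then $\sum_{i\in I}d_i\le\frac{12R}{j^2}\big(D(w,u)+\frac{R}{2j^2}\|w-u\|^2\big)$.
\item[(c)] For every real $a\ge1$, $\sum_{i\ge a}i\,d_i\le\frac{48R}{a}\big(D(w,u)+\frac{R}{2a^2}\|w-u\|^2\big)$.
\end{enumerate}
\end{lemma}

Part (a) already connects the two rates of~\cite{sdca}. Suppose all $L_i=L$, and run the original dual-free SDCA with $\eta=\min\{\frac1{2\lambda n},\frac1{8L},\frac{\lambda n}{12LS}\}$. Put $X=\|w-w^*\|^2$, $Y=\frac1n\sum_i\|\alpha_i+\nabla\phi_i(w^*)\|^2$ and $D=D(w,w^*)$. Since $\eta\lambda n\le1/2$, equations (1) and (2) of~\cite{sdca} bound the expected change of $X+2\eta Y/\lambda$ in one iteration by
\[
-2\eta^2Y+\frac{2\eta^2}{n}\sum_i\|\nabla\phi_i(w)-\nabla\phi_i(w^*)\|^2-2\eta\nabla P(w)^\top(w-w^*).
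\]
The sum is at most $L(8D+6SX)$, and the inner product is at least $D/n+\lambda X$. So the change is at most $-\eta\lambda(X+2\eta Y/\lambda)$. With $k$ non-convex losses, this gives the rate $\tilde O(n+\frac L\lambda+\frac kn\frac{L^2}{\lambda^2})$.

\section{Proofs}

We begin with Lemma~\ref{lem:var}. The function $f_i=\phi_i+\frac{\ell_i}2\|\cdot\|^2$ is convex and $2L_i$-smooth. By~\cite[Theorem 2.1.5]{nesterov},
\[
\|\nabla f_i(w)-\nabla f_i(u)\|^2\le4L_iD_i,\qquad\text{where } D_i=f_i(w)-f_i(u)-\nabla f_i(u)^\top(w-u).
\]
Thus $d_i/L_i\le8D_i+2\ell_i\|w-u\|^2$. Since $\sum_iD_i=D(w,u)+\frac S2\|w-u\|^2$, part (a) follows.

The sum in (b) is at most $jL_j^2\|w-u\|^2$ by smoothness, and at most $8L_jD(w,u)+6L_jS\|w-u\|^2$ by (a). It is therefore at most $8L_jD(w,u)+6k_jL_j^2\|w-u\|^2$, and \eqref{eq:R} gives (b). For (c), apply (b) to the blocks $j\le i<2j$ with $j=\lceil a\rceil,2\lceil a\rceil,4\lceil a\rceil,\dots$, and add the resulting geometric series.

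\subsection{Proof of Theorem~\ref{thm:lower}}

Let $j$ attain the maximum in $\Gamma$, and assume for now that $j\ge2$. Set
\[
q=j-1,\qquad k=\min\{k_j,q\},\qquad \mu=\frac{2\lambda n}{L_j\sqrt k},\qquad h_0=\lceil 6T/q\rceil\le 7T/q .
\]
Let $r\in(0,1)$ solve $r+1/r=2+\mu$. Since $2\cosh a\ge2+a^2$, we have $\ln(1/r)\le\sqrt\mu$. Since $q\ge j/2$ and $k\ge k_j/2$, we have $\sqrt\mu/q\le4/\Gamma$. Hence
\begin{equation}\label{eq:r}
r^{2h_0}\ge e^{-56T/\Gamma}.
\end{equation}

\paragraph{The losses.}
Take the complete $q$-ary tree with root $o$ and depths $0,\dots,2h_0-1$, and let $N$ be its number of vertices. Color the edges with $1,\dots,j$ so that edges sharing a vertex have different colors and no edge at $o$ has color $j$. For $i\le j$, define a symmetric $N\times N$ matrix $M_i$ by
\[
x^\top M_ix=\sum_{(\sigma,\tau)\text{ of color }i}\Big(\sqrt{k/q}\;x_\sigma-x_\tau\Big)^2+\mathbf 1[i=j]\,x_o^2+\frac{k-r\sqrt k}{q}\sum_{\substack{\text{leaves $\tau$ whose edge}\\ \text{is not of color }i}}x_\tau^2 ,
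\]
where $\sigma$ denotes the parent of $\tau$. This matrix is block diagonal, and its blocks are the edges of color $i$ and single vertices. Since $1\le k\le q$, we have $0\preceq M_i\preceq2I$. Put $M_i=0$ for $i>j$.

The matrix $\sum_iM_i$ has entry $-\sqrt{k/q}$ on each edge. Its diagonal is $k+1$ at non-leaves and $k+1-r\sqrt k$ at leaves. Comparing entries gives $\sum_iM_i=(\sqrt k-1)^2I+\sqrt k\,H$, where
\[
x^\top Hx=x_o^2+\sum_{(\sigma,\tau)}\big(x_\sigma/\sqrt q-x_\tau\big)^2+(1-r)\sum_{\text{leaves }\tau}x_\tau^2\ \ge\ 0 .
\]
Choose $c_i\in[0,\ell_i]$ with $\sum_ic_i=\frac{L_j}2(\sqrt k-1)^2$. This is possible because $k>1$ implies $kL_j\le S$. Define
\[
\phi_i(x)=\frac{L_j}4x^\top M_ix-\frac{c_i}2\|x\|^2-\mathbf 1[i=1]\,\frac{L_j\sqrt k}{2r}\,x_o .
\]
The Hessian of $\phi_i$ lies between $-\ell_iI$ and $L_iI$, and that of $F$ is $\frac12L_j\sqrt k\,H\succeq0$. So the losses satisfy the assumptions. The minimizer of $P$ solves $(H+\mu I)x^*=e_o/r$. Substituting, and using $r+1/r=2+\mu$, shows that
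\[
x^*_\sigma=(r/\sqrt q)^{\mathrm{depth}(\sigma)} .
\]
Thus depth $h$ contributes $r^{2h}$ to $\|x^*\|^2$, divided evenly among its $q^h$ vertices.

\paragraph{Few vertices can be reached.}
For a sequence $i_1,\dots,i_T$, let $U_t$ be the set of vertices whose colors, read from the root, form a subsequence of $i_1,\dots,i_t$. This set is closed under taking parents. Hence $M_{i_t}$ maps vectors supported on $U_{t-1}$ to vectors supported on $U_t$. At any depth $h\ge h_0$, the set $U_T$ has at most $\binom Th\le(eT/h)^h\le q^h/2$ vertices. Therefore, for every sequence,
\begin{equation}\label{eq:miss}
\sum_{\sigma\notin U_T}(x^*_\sigma)^2\ \ge\ \frac12\sum_{h=h_0}^{2h_0-1}r^{2h}\ \ge\ \frac14r^{2h_0}\|x^*\|^2 .
\end{equation}

\paragraph{Arbitrary algorithms.}
Let $m=8N(T+1)$, and identify $\reals^d$ with the $N\times m$ matrices. Apply the quadratic part of each $\phi_i$ to every column and sum the results. Apply the linear part to the first column only. The constants are unchanged, and the minimizer becomes $x^*e_1^\top$. Finally, replace each $\phi_i(w)$ by $\phi_i(O^\top w)$, where $O$ is a uniformly random orthogonal map of $\reals^d$.

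Fix the random bits of the algorithm, and give it the $c_i$ and the vector $O(e_oe_1^\top)$. To answer a query $(i_t,w_t)$, it is then enough to return $O(M_{i_t}O^\top w_t)$, which determines both the gradient and the value. We sample $O$ gradually, keeping a subspace $E$ on which it has been revealed. Initially $E$ is spanned by $e_oe_1^\top$. At query $t$ we do the following.
\begin{enumerate}
\item Draw a fresh standard Gaussian matrix $Z_t$. If $w_t\notin OE$, let $O$ map the normalized component of $Z_t$ orthogonal to $E$ to the normalized component of $w_t$ orthogonal to $OE$, and add $Z_t$ to $E$. Now $O^\top w_t\in E$.
\item Add $M_{i_t}O^\top w_t$ to $E$. If this creates a new orthogonal direction, choose its image uniformly among the unit vectors orthogonal to the previous $OE$.
\end{enumerate}
Treat the output $\hat w$ as in step 1, using $Z_{T+1}$, and then complete $O$ uniformly. This produces the correct joint distribution, because at each stage a uniform $O$, given what has been revealed, is a uniform isometry from $E^\perp$ to $(OE)^\perp$.

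Let $\mathcal R\subseteq\reals^m$ be the span of the rows of $Z_1,\dots,Z_{T+1}$. By induction, after query $t$ every element of $E$ has the form $xe_1^\top+Y$, with $x$ supported on $U_t$ and all rows of $Y$ in $\mathcal R$. So the rows of $O^\top\hat w$ outside $U_T$ lie in $\mathcal R$, and
\[
\|\hat w-w^*\|^2\ \ge\ \mathrm{dist}(e_1,\mathcal R)^2\sum_{\sigma\notin U_T}(x^*_\sigma)^2 .
\]
The subspace $\mathcal R$ is uniformly random of dimension $m/8$. By Markov's inequality, $\mathrm{dist}(e_1,\mathcal R)^2\ge1/2$ with probability at least $3/4$. Together with \eqref{eq:r} and \eqref{eq:miss}, this proves the first claim for $j\ge2$.

If $j=1$, use the construction with two colors and $q=k=1$, with $L_1/2$ in place of $L_j$ and $2T$ in place of $T$. Give both matrices to $\phi_1$. A query to $\phi_1$ is simulated by two queries, and now $\sqrt\mu=2/\Gamma$, so the same bound results.

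\paragraph{The second claim.}
Suppose an algorithm is $\epsilon$-accurate on every instance and makes at most $\bar T$ queries in expectation. First take $\phi_i(w)=\pm e_i^\top w$ with independent random signs. Each loss that is never queried contributes at least $1/n$ to the expected relative error. Thus $\epsilon\ge1-\bar T/n$, and $\bar T\ge n/2$.

Next take the distribution above with $T=\lceil4\bar T\rceil\ge n$. The algorithm exceeds $T$ queries with probability at most $1/4$, so the distance bound holds with probability at least $1/2$. By \eqref{eq:R}, the condition number of $P$ is at most $3(n+\Gamma)^2$. Hence $48(n+\Gamma)^2\epsilon\ge e^{-56T/\Gamma}$, and the assumption on $\epsilon$ gives $T\ge\frac{\Gamma}{112}\ln(1/\epsilon)$. \qed

\medskip
Two features of this proof are worth noting. First, if all $L_i=L$ and at most half of the losses are non-convex, we can put the matrices $M_i$ and the linear term on the convex losses alone, which changes only constants. The non-convex losses are then the known functions $-\frac{c_i}2\|w\|^2$, as claimed in the introduction. Second, for $j\ge2$ the argument is unchanged if a query may apply any function of $M_i$, since such a matrix has the same blocks. It therefore also covers exact proximal steps on single losses.

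\subsection{Proof of Theorem~\ref{thm:upper}}

For a call $\Step_g(G,x)$, including $g=0$, write $\hat G=G+\frac{\rho_g-\nu(G)}2\|\cdot-x\|^2$ and let $\hat x$ be its minimizer. Then
\begin{equation}\label{eq:gap}
\Delta(w):=\hat G(w)-\hat G(\hat x)=D(w,\hat x)+\frac{\rho_g}2\|w-\hat x\|^2 .
\end{equation}
Every call made by the method has $\nu(G)\le\rho_g/4$, because $B\ge2$ and $\rho_J\ge8\lambda n$. We say that the call \emph{has error} $\mathcal E$ if, conditionally on the state at its start,
\begin{equation}\label{eq:err}
\E\Big[G(y^+)+\frac{\rho_g}2\|x^+-u\|^2\Big]\le\hat G(u)+\mathcal E\qquad\text{for every fixed }u .
\end{equation}
An error of this kind enters a momentum step additively.

\begin{lemma}\label{lem:mom}
Suppose that the call to $\Step_g$ inside $\Mom_g(G,y,z)$ has error $\mathcal E$. Let $\nu=\nu(G)$ and $\Phi(u)=G(y)-G(u)+\frac\nu2\|z-u\|^2$, and define $\Phi^+$ in the same way from $(y^+,z^+)$. Then, for every $u$,
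\[
\E\,\Phi^+(u)\le(1-\theta)\Phi(u)+\mathcal E\qquad\text{and}\qquad G(\hat x)-G(u)\le(1-\theta)\Phi(u).
\]
\end{lemma}
\begin{proof}
Let $u'=(1-\theta)y+\theta u$. Then $x^+-u'=\theta(z^+-u)$ and $x-u'=\theta\,\frac{\theta(y-u)+(z-u)}{1+\theta}$. Using the strong convexity of $G$, the convexity of $\|\cdot\|^2$, and $\rho_g\theta^2=\nu$, we get
\begin{align*}
G(u')&\le(1-\theta)G(y)+\theta G(u)-\tfrac\nu2\theta(1-\theta)\|y-u\|^2,\\
\tfrac{\rho_g-\nu}2\|x-u'\|^2&\le\tfrac\nu2(1-\theta)\big(\theta\|y-u\|^2+\|z-u\|^2\big).
\end{align*}
Their sum is $\hat G(u')\le G(u)+(1-\theta)\Phi(u)$. The first claim follows from \eqref{eq:err} at $u'$, and the second from $G(\hat x)\le\hat G(\hat x)\le\hat G(u')$.
\end{proof}

Let $\omega_i=1/p_i-1$ and $\gamma_g=(10B)^g/(4R)$. With both sums running over $i\in I_{g+1}\cup\dots\cup I_J$, define
\[
V_g(w)=\sum_i\omega_i\|\nabla\phi_i(w)+\alpha_i\|^2,\qquad W_g(w,u)=\sum_i\omega_i\|\nabla\phi_i(w)-\nabla\phi_i(u)\|^2 .
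\]
Note that $V_g(w)\le2V_g(u)+2W_g(w,u)$, that a call to $\Step_g$ does not change $V_g$, and that $V_J=0$. We will choose the $p_i$ so that, for $g=1,\dots,J$ and all $w,u$,
\begin{equation}\label{eq:cond}
\gamma_{g-1}W_{g-1}(w,u)\le\frac1{16B}\Big(D(w,u)+\frac{\rho_g}2\|w-u\|^2\Big).
\end{equation}
The next lemma says that each level removes the noise of its own group, and multiplies the noise of the remaining groups by only $10B$.

\begin{lemma}\label{lem:step}
Under \eqref{eq:cond}, every call to $\Step_g$ has error $\gamma_gV_g(\hat x)$.
\end{lemma}
\begin{proof}
We use induction on $g$, and write $\rho=\rho_g$.

\emph{The case $g=0$.} Here $G$ is $\rho/2$-smooth, $\E v=\nabla G(x)$, and $\E\|v\|^2=\|\nabla G(x)\|^2+V_0(x)$. Hence the left side of \eqref{eq:err} is at most
\[
G(x)+\nabla G(x)^\top(u-x)+\frac\rho2\|x-u\|^2-\frac{\|\nabla G(x)\|^2}\rho+\frac{3\,\E\|v\|^2}{4\rho}
\ \le\ \hat G(u)-\frac{\|\nabla G(x)\|^2}{4\rho}+\frac{V_0(x)}\rho .
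\]
Since $\hat G$ is $\rho$-strongly convex and $\nabla\hat G(x)=\nabla G(x)$, we have $\|\nabla G(x)\|^2/(4\rho)\ge\Delta(x)/2$. Since $\gamma_0=2/\rho$, condition \eqref{eq:cond} with $g=1$ and \eqref{eq:gap} give $V_0(x)/\rho\le\gamma_0V_0(\hat x)+\Delta(x)/2$. This proves the claim.

\emph{The inner loop for $g\ge1$.} The inner momentum steps have $\theta=1/B$. Let $s_t$ be the point at which the group $I_g$ was last refreshed before iteration $t$, and put
\[
\Phi_t(u)=\hat G(y_t)-\hat G(u)+\frac\rho2\|z_t-u\|^2,\qquad
\Psi_t=\Phi_t(\hat x)+\frac14\Delta(s_t),\qquad \xi=2\gamma_{g-1}V_g(\hat x).
\]
By induction, the inner call at iteration $t$ has error $\mathcal E_t=\gamma_{g-1}V_{g-1}(\hat x_t)$, where $\hat x_t$ is the minimizer associated with that call. Lemma~\ref{lem:mom} gives $\Delta(\hat x_t)\le\Phi_t(\hat x)$. Also, $V_{g-1}(\hat x)\le V_g(\hat x)+W_{g-1}(s_t,\hat x)$. So \eqref{eq:cond} and \eqref{eq:gap} yield
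\[
\mathcal E_t\le\xi+2\gamma_{g-1}\big(W_{g-1}(s_t,\hat x)+W_{g-1}(\hat x_t,\hat x)\big)
\le\xi+\frac\theta8\big(\Delta(s_t)+\Phi_t(\hat x)\big)\le\xi+\frac\theta2\Psi_t .
\]
Given the state at iteration $t$, the refresh rule gives $\E\Delta(s_{t+1})\le(1-\theta)\Delta(s_t)+\theta\Phi_t(\hat x)$. Combining this with Lemma~\ref{lem:mom} and the middle bound on $\mathcal E_t$, we get $\E\Psi_{t+1}\le(1-\theta/2)\Psi_t+\xi$.

Define numbers $\psi_0=\Psi_0$ and $\psi_{t+1}=(1-\theta/2)\psi_t+\xi$. From now on, expectations are over the whole call. Then $\E\Psi_t\le\psi_t$, and so $\E\mathcal E_t\le\xi+\theta\psi_t/2$. Lemma~\ref{lem:mom} and induction on $t$ now give, for every $u$,
\begin{equation}\label{eq:allu}
\E\Phi_t(u)-(1-\theta)^t\Phi_0(u)\le\psi_t .
\end{equation}
Let $\zeta=\frac\rho2\|x-\hat x\|^2$. Since $\rho\ge8R/n^2$, we have $\Delta(x)\le(1+2R/\rho)\zeta\le n^2\zeta$ and $\Psi_0\le2n^2\zeta$. The choice of $K$ therefore ensures
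\begin{equation}\label{eq:psi}
\psi_K\le\zeta/50+2B\xi\qquad\text{and}\qquad\delta\le(100n^2)^{-2}.
\end{equation}

\emph{The output.} From $z_K=(1-\delta)x^++\delta x$ we obtain the identity
\begin{align*}
&(1-\delta)\Big[\hat G(y_K)-\hat G(u)+\frac\rho2\|x^+-u\|^2\Big]\\
&\qquad=\Phi_K(u)-\delta\Phi_0(u)+\delta\big(\hat G(x)-\hat G(y_K)\big)+\frac{\delta}{1-\delta}\cdot\frac\rho2\|z_K-x\|^2 .
\end{align*}
Here $\hat G(x)-\hat G(y_K)\le n^2\zeta$ and $\frac\rho2\E\|z_K-x\|^2\le2\psi_K+2\zeta$. By \eqref{eq:allu} and the bound on $\delta$,
\[
\E\Big[\hat G(y_K)+\frac\rho2\|x^+-u\|^2\Big]\le\hat G(u)+2\psi_K+\frac\zeta{100}.
\]
Passing from $\hat G(y_K)$ to $G(y_K)$ gains
\[
\hat G(y_K)-G(y_K)\ge\frac\rho4\|y_K-x\|^2\ge\frac\rho8\|x-\hat x\|^2-\frac\rho4\|y_K-\hat x\|^2\ge\frac\zeta4-\frac{\Delta(y_K)}2 ,
\]
and $\E\Delta(y_K)\le\psi_K$. Thus \eqref{eq:err} holds with $\mathcal E=\frac52\psi_K+\frac\zeta{100}-\frac\zeta4$. By \eqref{eq:psi}, this is at most $5B\xi=\gamma_gV_g(\hat x)$.
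\end{proof}

\paragraph{The cost.}
Since $V_J=0$, every call to $\Step_J$ has error $0$. The main loop has $1/\theta=\sqrt8\,(n+\Gamma)/n$, and initially $\Phi(w^*)\le2n(P(0)-P(w^*))$. By Lemma~\ref{lem:mom}, its output is $\epsilon$-accurate after $\lceil\theta^{-1}\ln(2/\epsilon)\rceil$ iterations.

Each iteration makes $K^{J-g}$ calls to $\Step_g$. In expectation, a call with $g=0$ evaluates $\sum_ip_i$ gradients, and a call with $g\ge1$ spends at most $(1+K/B)B^g\le2K^g$ on its own refreshes. Since $K^J\le n(C\log n)^J$ for an absolute constant $C$, the expected total is
\begin{equation}\label{eq:cost}
O\Big((C\log n)^J\Big(J+\sum_ip_i\Big)(n+\Gamma)\log(1/\epsilon)\Big).
\end{equation}

\paragraph{The parameters.}
In general, take $p_i=\min\{1,b/i\}$ with $b=20\cdot10^JB^3$. Then $\omega_i\le i/b$, and Lemma~\ref{lem:var}(c) with $a=B^{g-1}$ gives
\[
\gamma_{g-1}W_{g-1}(w,u)\le\frac{12\cdot10^{g-1}B^2}{b}\Big(D(w,u)+\frac{\rho_g}2\|w-u\|^2\Big),
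\]
which implies \eqref{eq:cond}. As $\sum_ip_i\le b(1+\ln n)$, the factor multiplying $(n+\Gamma)\log(1/\epsilon)$ in \eqref{eq:cost} is $O\big(n^{3/J}(10C\log n)^{J+1}\big)$. Choosing $J=\lceil\sqrt{\ln n/\ln\ln n}\,\rceil$ for $n\ge16$, and $J=1$ otherwise, proves the first claim.

If all the $L_i$ are equal, take $J=1$ and $p_i=\min\{1,48/n\}$. Then $B=n$ and $\omega_i\le n/48$, so Lemma~\ref{lem:var}(b) with $j=n$ and $I=\{1,\dots,n\}$ gives \eqref{eq:cond}. Now \eqref{eq:cost} yields $C_n=O(\log n)$. \qed

\end{document}
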